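# How large must a network be to learn a small one?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single threshold gate can be trained on-line with polynomially many errors. Maass and Turán, who proved this, asked whether the same holds for small neural nets if the learner may use nets of larger depth and size. We determine how much larger these nets have to be.

Let the target be a three-node network that computes an intersection of two halfspaces over $\{0,1\}^d$. If the hypotheses are networks of $k$ threshold or ReLU gates, of any depth and with any real weights, then the optimal number of errors is $2^{\Theta(d/k)}$ up to polynomial factors. Thus $\Theta(d/\log d)$ gates are necessary and sufficient for learning three.

For inputs of high precision we show that the known method of voting, which multiplies the size of the target by $O(d)$ and adds one layer, is optimal in both respects. The factor $d$ is needed by every semialgebraic or sigmoid architecture, and a threshold net without the additional layer needs exponential width. For strips between two parallel hyperplanes, the number of parameters that a semialgebraic architecture needs is exactly $d(d+3)/2$. All lower bounds are unconditional.

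## 1. Introduction.

In the on-line model of Angluin (1988) and Littlestone (1988), a learner has to identify a *target* from a known class $\mathcal C$ of subsets of $\{0,\dots,n-1\}^d$. It proposes *hypotheses* from a class $\mathcal H$, and each wrong hypothesis is answered by an input on which it errs. The number of errors that the best learner makes in the worst case is written $LC^{\mathcal H}(\mathcal C)$. If $\mathcal H$ consists of the sets accepted by some neural architecture, this number limits every method of training that architecture.

Maass and Turán (1994) showed that a threshold gate can learn any other threshold gate with $O(d^2(\log d+\log n))$ errors. They also showed that a conjunction of two gates, trained in its own architecture, needs $\Omega(n)$ errors when $d=2$. They left open the corresponding question for Boolean inputs, and the broader question of what nets of larger depth and size can achieve as hypotheses.

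On the positive side, voting helps. Bshouty, Cleve, Gavaldà, Kannan and Tamon (1996) obtained polynomial error bounds from majority votes of random consistent concepts. Hanneke, Livni and Moran (2021) showed that the number of voters can be proportional to the dual VC-dimension. A version of these arguments, given in Section 3, learns every layered threshold net with $6d$ copies of itself and one more layer.

This is a large overhead for a target with three gates. One might hope that a constant number of extra gates, wired more cleverly than a vote, would be enough. We prove three lower bounds which show that the overhead is inherent.

*Gates.* Let $\mathrm{NET}_k$ consist of the networks with $k$ threshold or ReLU gates, wired arbitrarily. There is a constant $c>0$ such that for all $n\ge2$ and $3\le k\le cd$,

$$n^{cd/k}\ \le\ LC^{\mathrm{NET}_k}(2\text{-HALFSPACE}_n^d)\ \le\ n^{12d/k}\cdot O(d^2\log n).$$

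For Boolean inputs, a polynomial error bound is therefore possible exactly when $k=\Omega(d/\log d)$. The upper bound uses one hidden layer, while the lower bound holds at every depth (Theorems 3.1 and 4.2).

*Parameters.* Let the targets be threshold nets with $2s$ hidden gates in one layer. They have about $2sd$ parameters. Every semialgebraic architecture with fewer than $sd(d+3)/2$ real parameters makes $n^{\Omega(1)}$ errors on them, and almost the same bound holds for sigmoid nets (Theorem 5.1). For strips the bound is exact: the familiar passage to all quadratic monomials does not waste a single parameter (Corollary 5.3).

*Depth.* Let the targets have one hidden layer of $d$ threshold gates, with $d$ even. A threshold net of the same depth makes $n^{\Omega(1)}$ errors unless it has at least $2^{d/2-1}$ hidden gates. With one more layer, $O(d^2)$ gates suffice (Theorem 6.1).

Earlier negative results for small nets are mostly computational. Blum and Rivest (1992) proved that training the three-node network is NP-complete. Khot and Saket (2011) showed that, unless NP = RP, two halfspaces in $\mathbf R^d$ cannot be efficiently PAC-learned by functions of a constant number of halfspaces. Our bounds allow unlimited computation, and the bound on gates holds already for strips, which are learnable in polynomial time by other hypotheses. We know of no earlier result showing that a net of constant size needs a growing number of gates to be learned in this model.

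Hellerstein and Raghavan (2005) proved lower bounds on hypothesis size for DNF formulas. Daniely, Mehalel and Mossel (2025) study error bounds for nets with a margin, with unrestricted hypotheses. A factor $d$ of overparametrization also occurs in Bubeck and Sellke (2021), for the different task of fitting noisy data smoothly.

Our adversaries use the approximate fingerprints of Angluin (1990). Their targets come from the strips through a common centre that Maass and Turán used in the plane. The main difficulty is to exclude all small networks on the Boolean cube. A gate with huge weights can test many linear equations at once, so the cells of a network may be too thin for a dimension argument. We overcome this by showing that, on a suitable set of inputs, every shallow linear decision tree has a heavily visited path on which all tests have a good margin (Lemma 4.6).

The results have three limitations. The voting algorithms are not claimed to be computationally efficient. Theorems 5.1 and 6.1 concern a fixed architecture as $n\to\infty$, whereas Theorem 4.2 holds for every $n\geq 2$. Finally, the counterexamples are worst-case. With random counterexamples no enlargement is needed (see Braverman, Livni, Mansour, Moran and Nissim (2026)).

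Section 2 fixes notation and Section 3 gives the upper bounds. Sections 4, 5 and 6 treat gates, parameters and depth. Section 7 lists open problems, and two geometric lemmas are proved in the Appendix.

## 2. Definitions.

The domain is $X=\{0,\dots,n-1\}^d$ with $n\ge2$. A subset of $\mathbf R^d$ used as a concept stands for its intersection with $X$. We write $\|\cdot\|$ for the maximum norm and $[E]\in\{0,1\}$ for the truth value of $E$.

A *learner* maps each sequence of past counterexamples to a hypothesis $H\in\mathcal H$. A *counterexample* is a point on which $H$ and the target differ. We let $LC^{\mathcal H}(\mathcal C)$ be the least $t$ such that some learner receives at most $t$ counterexamples, for every target in $\mathcal C$ and every choice of counterexamples. It is infinite if there is no such $t$.

A *network* is a sequence of gates. Each gate forms an affine function $z$ of the inputs and the earlier gates. A *threshold gate* outputs $[z\ge0]$, and a *ReLU gate* outputs $\max(z,0)$. The last gate is a threshold gate and decides acceptance. The coefficients of the affine functions are the *parameters*. A network is *layered* if each gate reads only the preceding layer, the inputs being layer 0.

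A *linear decision tree* branches at each inner node on the sign ($+$, $0$ or $-$) of an affine function of the input. Each leaf accepts or rejects. We use the following classes.

- $\mathrm{NET}_k$: sets accepted by networks with at most $k$ gates.
- $\mathrm{TWO}_k$: sets accepted by layered threshold networks with one hidden layer of at most $k$ gates.
- $\mathrm{TREE}_k$: sets accepted by linear decision trees of depth at most $k$.
- $2\text{-HALFSPACE}_n^d$: intersections of two halfspaces.
- $\mathrm{STRIP}_n^d$: sets $\{x\mid a\le w\cdot x\le b\}$ with $a\le b$.
- $s\text{-STRIP}_n^d$: unions of $s$ strips.

Once the signs at all earlier gates are known, the argument of the next gate is affine in the input. Hence $\mathrm{NET}_k\subseteq\mathrm{TREE}_k$ (compare Gröger and Turán (1991)). The sum $[w\cdot x\ge a]+[w\cdot x\le b]$ is 2 inside a strip and 1 outside, so $s\text{-STRIP}_n^d\subseteq\mathrm{TWO}_{2s}$.

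## 3. Learning by a committee.

This section adapts the methods of Bshouty et al. (1996) and Hanneke et al. (2021) to the form that the lower bounds will match.

**Theorem 3.1.**

(a) Let $\mathcal C$ be a class of sets accepted by a layered threshold architecture with $p$ parameters and $s$ gates in the first layer. Then $\mathcal C$ can be learned with $O(spd^2\log n)$ errors, using majorities of $6d$ members of $\mathcal C$ as hypotheses.

(b) For $k\ge3$ we have $LC^{\mathrm{TWO}_{k-1}}(2\text{-HALFSPACE}_n^d)\le n^{12d/k}\cdot O(d^2\log n)$. For $k>12d$ this quantity is $O(d^3\log n)$.

**Proof.** Once the earlier gates are fixed, a gate with $q$ parameters computes at most $(n^d+1)^q$ functions on $X$, by Sauer's lemma. Thus $\ln|\mathcal C|=O(pd\log n)$.

Let $V$ be the set of concepts consistent with the counterexamples so far, and let $\varepsilon<1/2$. Call a point *clear* if at most a fraction $\varepsilon$ of $V$ dissents there from the majority of $V$. If a hypothesis follows the majority at all clear points, every counterexample removes at least a fraction $\varepsilon$ of $V$. A learner that can always find such a hypothesis makes at most $\varepsilon^{-1}\ln|\mathcal C|$ errors.

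Call a committee $C_1,\dots,C_j\in V$ *good* if fewer than $j/3$ of its members dissent at each clear point.

(a) Put $m=600sd$ and $\varepsilon=1/m$. Draw $C_1,\dots,C_m$ independently and uniformly from $V$. If the first $6d$ do not form a good committee, fix a clear point at which at least $2d$ of them dissent. With probability at least $1/e$, none of the others dissents there.

The $ms$ first-layer gates show at most $(ems/d)^d$ patterns on $\mathbf R^d$. So at most twice that many sets of dissenters occur. Under a random reordering of the sample, a set of size at least $2d$ falls within the first $6d$ places with probability at most $(6d/m)^{2d}$. The committee therefore fails to be good with probability at most

$$2e\,(ems/d)^d(6d/m)^{2d}=2e\,(36e/600)^d<1.$$

The majority of a good committee is the required hypothesis.

(b) Put $j=\lfloor(k-1)/2\rfloor\ge k/4$ and $\varepsilon=n^{-3d/j}/9$. A random committee of size $j$ fails to be good with probability at most $n^d2^j\varepsilon^{j/3}<1$.

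Take a good committee and count how many of its $2j$ halfspaces contain a given clear point. The count exceeds $4j/3$ if the majority of $V$ accepts the point, and is below $4j/3$ otherwise. So one hidden layer of $2j$ gates suffices. For $k>12d$, apply the same counting gate to the committee from (a). □

## 4. A lower bound to the number of gates.

A set *separates* $P$ from $N$ if it contains $P$ and is disjoint from $N$. All three lower bounds use the following form of the argument of Angluin (1990).

**Lemma 4.1.** Suppose that a random concept from $\mathcal C$, under some distribution, always contains $P\subseteq X$ and contains each point of $N\subseteq X$ with probability at most $\varepsilon$. If no member of $\mathcal H$ separates $P$ from $N$, then $LC^{\mathcal H}(\mathcal C)\ge1/\varepsilon-1$.

**Proof.** Answer each hypothesis with a point of $P$ that it rejects or a point of $N$ that it accepts. After fewer than $1/\varepsilon$ answers, the union bound gives a concept consistent with all of them. □

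For an affine map $A:\mathbf R^d\to\mathbf R^r$, the *random strip of $A$* is

$$S_A=\{x\mid |\lambda\cdot A(x)|\le r\},\qquad \lambda\text{ uniform in }[-1,1]^r.$$

It satisfies

$$\|A(x)\|\le1\ \Rightarrow\ x\in S_A,\qquad\qquad \|A(x)\|\ge T\ \Rightarrow\ \Pr[x\in S_A]\le r/T. \tag{1}$$

For the second statement, fix all coordinates of $\lambda$ except one that multiplies a largest entry of $A(x)$.

**Theorem 4.2.** There is an absolute constant $c>0$ such that for all $n\ge2$ and $1\le k\le cd$,

$$LC^{\mathrm{TREE}_k}(\mathrm{STRIP}_n^d)\ge n^{cd/k}.$$

**Proof.** Put

$$\gamma=1320,\qquad c=\frac1{24000\gamma},\qquad r=200\gamma k,\qquad L=2\Big\lfloor \frac d{10r}\Big\rfloor.$$

Then $r\le d/120$, $L\ge d/(10r)$ and $5rL\le d$. Let $B=2$ if $n\le4$, and $B=2\lfloor(n-1)/4\rfloor$ otherwise. Thus $B$ is even and $B^3\ge n$.

Put $Q=B^L$. Since $Q^{1/4}\ge n^{cd/k}$, it suffices to force $Q^{1/4}$ errors. Strips shatter the $d$ unit vectors, so $d$ errors can always be forced. We may therefore assume $Q\ge d^4$.

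*The set $P$.* There are $r$ blocks $j=1,\dots,r$, each with levels $\ell=0,\dots,L-1$. To each position $(j,\ell)$ we assign five input variables: one variable $u_{j\ell}$ and a 4-tuple $v_{j\ell}$. Writing $|v|$ for the sum of the entries of $v$, define $A=(A_1,\dots,A_r)$ by

$$A_j(x)=\sum_{\ell=0}^{L-1}B^\ell\,(1+u_{j\ell}-|v_{j\ell}|).$$

For $0\le y\le2B$ let $\tau(y)$ be $(y,0,0,0)$ if $n\ge5$. If $n\le4$, let it consist of $y$ ones followed by $4-y$ zeros.

A *seed* consists of digits $u_{j\ell}\in\{0,\dots,B-1\}$ and carries $\kappa_{j\ell}\in\{0,1\}$, one of each for every position. Set $\kappa_{jL}=0$. The seed determines the point of $X$ with these digits, with

$$v_{j\ell}=\tau(1+u_{j\ell}+B\kappa_{j,\ell+1}-\kappa_{j\ell}),$$

and with all unassigned variables equal to 0. Let $P$ be the set of these points.

The carries can be recovered from the point, starting at the top level. Hence a uniform seed gives a uniform point of $P$. On $P$ the sum $A_j$ telescopes to $\kappa_{j0}$, so $\|A\|\le1$ there. Let

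$$N=\{x\in X\mid \|A(x)\|\ge\sqrt Q-1\}.$$

We shall show that no tree of depth $k$ separates $P$ from $N$. By (1) and Lemma 4.1, this forces at least $(\sqrt Q-1)/r-1\ge Q^{1/4}$ errors.

*Moves.* Position $(j,\ell)$ has two *switches*: the carry $\kappa_{j\ell}$ and the lowest binary bit of $u_{j\ell}$. A *move* is a vector by which a point of $P$ changes when one switch of its seed is turned from 0 to 1.

For $n\ge5$ this vector depends only on the switch. For $n\le4$ it may also depend on other switches, at most four for a carry and two for a digit. They all lie in the *window* formed by levels $\ell-1,\ell,\ell+1$ of block $j$. Each position therefore gives at most 20 moves.

The *length* of a vector is the least number of moves and negated moves that add up to it. Let $h(x)$ be obtained from $x$ by keeping the *high digits* $u_{j\ell}$ with $\ell\ge L/2$ and setting all other coordinates to 0.

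**Lemma 4.3.** For $x,x'\in P$, the vectors $x-x'$ and $h(x)$ have length at most $Q^2$.

**Proof.** One seed can be turned into another by at most $rLB\le rQ$ unit steps. Each step adds or subtracts a move. This proves the first claim.

Now fix a block. Let $e_\ell$ be the unit vector of $u_{j\ell}$, and let $\delta_\ell(y)$ be $\tau(y+1)-\tau(y)$ placed in the coordinates $v_{j\ell}$. The digit switch shows that $e_\ell+\delta_\ell(y)$ is a move for $y=0$, and for all $0\le y\le B$ if $\ell\le L-2$. Turning on $\kappa_{j\ell}$ in the zero seed gives the move

$$-\delta_\ell(0)+\sum_{y=1}^B\delta_{\ell-1}(y),$$

where the sum is absent for $\ell=0$. Thus $e_0$ has length at most 2, and $e_\ell-Be_{\ell-1}$ has length at most $B+2$. By induction $e_\ell$ has length at most $6B^\ell-4$. Consequently $h(x)$ has length at most $6rQ\le Q^2$. □

For $W\subseteq P$ and a linear function $g$, put $\mathrm{osc}_W(g)=\max_Wg-\min_Wg$. The next proof uses a maximal dissociated set, a standard device in inverse Littlewood–Offord theory (see Tao and Vu (2009)).

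**Lemma 4.4.** Let $W\subseteq P$ with $|W|\ge2^{-K}|P|$, and let $M$ be a positive integer. The vectors of length at most $M$ can be coloured with at most $(2M+1)^{\gamma K}$ colours so that

$$|g(z)-g(z')|\le2M\,\mathrm{osc}_W(g)$$

whenever $z,z'$ have the same colour and $g$ is linear.

**Proof.** Call a set $J$ of moves *free* if no sum $\sum_{b\in J}\epsilon_bb$, with $\epsilon_b\in\{-1,0,1\}$ not all zero, lies in the difference set $W-W$. Take a maximal free set $J$.

We first show that $|J|\le\gamma K$. For each move in $J$, fix a switch and a setting of at most four other switches in its window that produce the move. Call the move *enabled* if the seed has this setting. Select $q\ge|J|/60$ moves of $J$ whose positions are distinct and whose levels agree modulo 3. Their windows are disjoint. In a uniform seed they are therefore enabled independently, each with probability at least $1/16$.

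Reveal the seed except for the $q$ selected switches. This determines which selected moves are enabled, say $a$ of them. Reveal also the switches of the other $q-a$. There remain $2^a$ equally likely points, and any two differ by a nontrivial signed sum from $J$. At most one of them lies in $W$. Hence

$$2^{-K}\le\mathbf E\,2^{-a}\le(31/32)^q\le2^{-q/22},$$

which gives $|J|\le1320K$.

By maximality, every move equals a $\{-1,0,1\}$-combination of $J$ plus an element of $W-W$. So a vector of length at most $M$ can be written as $\sum_{b\in J}c_bb$, with integers $|c_b|\le M$, plus at most $M$ elements of $W-W$. Fix one such representation for each vector, and use $(c_b)_{b\in J}$ as its colour. Two vectors of the same colour differ by a sum of at most $2M$ elements of $W-W$. □

Put $R=Q^5$. The next lemma limits how often a large subset of $P$ can be made $R$ times thinner in some direction.

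**Lemma 4.5.** Let $W\subseteq P$ with $|W|\ge2^{-K}|P|$, and let $D\le Q$. Suppose that points $x_1,\dots,x_D\in P$ and affine functions $f_1,\dots,f_D$ satisfy

$$|f_i(x)|<|f_i(x_i)|/R\qquad\text{for all }x\in W\cup\{x_{i+1},\dots,x_D\}.$$

Then $D\le5\gamma K$.

**Proof.** Fix $w\in W$. For $a\in\{0,\dots,Q-1\}^D$, the vector $z(a)=\sum_ia_i(x_i-w)$ has length at most $Q^4$. Lemma 4.4 colours these vectors with at most $Q^{5\gamma K}$ colours.

If $D>5\gamma K$, two different tuples $a,a'$ receive the same colour. Let $i$ be the first index at which they differ. Let $g$ be the linear part of $f_i$, and put $m=|f_i(x_i)|$. In $g(z(a)-z(a'))$, the $i$-th term has absolute value at least $m-m/R$, and each later term at most $2Qm/R$. Also $\mathrm{osc}_W(g)\le2m/R$. Therefore

$$m-\frac mR-\frac{2Q^2m}R\ \le\ |g(z(a))-g(z(a'))|\ \le\ \frac{4Q^4m}R.$$

This says $Q^5\le1+2Q^2+4Q^4$, which is false. □

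**Lemma 4.6.** For every linear decision tree of depth at most $k$ there is a set $W\subseteq P$ with $|W|\ge2^{-32k}|P|$ whose points all follow the same path, such that every function $f$ tested on this path satisfies

$$\max_W|f|\le R\,\min_W|f|.$$

**Proof.** Start at the root with $W=P$. At a node that tests $f$, let

$$m=\max_W|f|,\qquad W^+=\{x\in W\mid |f(x)|\ge m/R\}.$$

Put $\eta=1/(20\gamma)$ and distinguish two cases.

*Case 1: $|W^+|\ge\eta|W|$.* The function $f$ takes at most two signs on $W^+$. Replace $W$ by a largest sign class of $W^+$ and descend to the corresponding child. The required inequality for $f$ now holds, and it persists when $W$ shrinks.

*Case 2: $|W^+|<\eta|W|$.* Record $f$ and a point of $W$ at which $|f|=m$. Delete $W^+$ from $W$ and stay at the node.

After $D$ deletions and at most $k$ descents,

$$|W|/|P|\ge(1-\eta)^D(\eta/2)^k\ge2^{-(2\eta D+16k)}.$$

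As long as $D\le Q$, Lemma 4.5 applies to the current $W$ and the recorded points and functions. It gives

$$D\le5\gamma(2\eta D+16k)=D/2+80\gamma k.$$

Thus $D\le160\gamma k<Q$. Since $D$ grows in steps of one, this bound holds throughout. The process therefore reaches a leaf, and at that time $2\eta D+16k\le32k$. □

*Completion of the proof.* Given a tree, take $W$ from Lemma 4.6. Let $f_t$ be the functions on its path, $g_t$ their linear parts, and $m_t=\max_W|f_t|$. Each $f_t$ has constant sign on $W$, so $\mathrm{osc}_W(g_t)\le m_t$.

Each value of $h$ is taken by a fraction $Q^{-r/2}$ of $P$. Hence

$$|h(W)|\ge2^{-32k}Q^{100\gamma k}>Q^{(96\gamma+8)k}.$$

Colour $h(W)$ by Lemma 4.4 with $M=Q^2$, using at most $Q^{96\gamma k}$ colours. Within a colour class, $g_t$ ranges over an interval of length at most $2Q^2m_t$. Cut this interval into $Q^8$ equal parts, for every $t$. This divides $h(W)$ into at most $Q^{(96\gamma+8)k}$ classes.

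So there are $x,x'\in W$ for which $z=h(x')-h(x)$ is nonzero and

$$|g_t(z)|\le2m_t/Q^6\le|f_t(x)|/2\qquad\text{for all }t.$$

The point $x+z$ is $x$ with its high digits replaced by those of $x'$, so it belongs to $X$. Every $f_t$ has the same sign at $x+z$ as at $x$. Thus both points reach the same leaf.

In some block $j$ the high digits have changed. There $A_j(x+z)-A_j(x)$ is a nonzero multiple of $B^{L/2}=\sqrt Q$. Hence $x\in P$ and $x+z\in N$, and the tree does not separate these sets. □

**Corollary 4.7.** For $d\ge2$ and $k\ge3$,

$$2^{cd/k}\le LC^{\mathrm{NET}_k}(2\text{-HALFSPACE}_2^d)\le2^{12d/k}\cdot O(d^2).$$

In particular, this quantity is polynomial in $d$ if and only if $k=\Omega(d/\log d)$.

**Proof.** Combine Theorems 3.1 and 4.2. For $k>cd$ the lower bound is less than 2 and is trivial. □

The case $k=3$ includes an exponential lower bound for training the three-node network in its own architecture.

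## 5. A lower bound to the number of parameters.

We now allow much more general gates and count real parameters. A *semialgebraic family with $p$ parameters* consists of sets $H_\theta\subseteq\mathbf R^d$, where $\theta$ ranges over a semialgebraic set of dimension at most $p$ and the relation $x\in H_\theta$ is semialgebraic. This covers any finite collection of architectures with piecewise polynomial gates and at most $p$ parameters each.

A *definable* family is defined in the same way in an o-minimal expansion of the real field. By Wilkie (1996), this also covers gates built from the exponential function, such as sigmoids.

We use the following standard facts (van den Dries (1998); Bochnak, Coste and Roy (1998)).

- (F1) First-order definitions preserve definability, and they preserve being semialgebraic.
- (F2) In a definable family of subsets of $\mathbf R$, the number of connected components is bounded.
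- (F3) A definable map from a set of dimension less than $m$ into $\mathbf R^m$ has nowhere dense image. If the map is semialgebraic, some nonzero polynomial vanishes on its image.

**Theorem 5.1.** Fix $d,s\ge1$ and a family $\mathcal H$ with $p$ parameters. Suppose that either

(a) $\mathcal H$ is semialgebraic and $p<sd(d+3)/2$, or

(b) $\mathcal H$ is definable and $p<sd(d+1)/2-1$.

Then there is $\delta>0$ such that $LC^{\mathcal H}(s\text{-STRIP}_n^d)=\Omega(n^\delta)$.

**Proof.** We force a hypothesis to approximate $s$ thin parallelepipeds, and then read more than $p$ independent numbers from it. Since hypotheses are tested only at integer points, we first pass from integer points to solid cubes.

**Lemma 5.2.** For each definable family there is an integer $\rho$ with the following property. If $H_\theta$ contains a grid $z+\{0,\dots,\rho-1\}^d$, then it contains $y+[0,1]^d$ for some point $y$ of this grid.

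**Proof.** See Lemma A1. □

Let $E_\theta$ be the set of all $x\in\mathbf R^d$ for which some $y\in\mathbf R^d$ satisfies $\|x-y\|\le\rho$ and $y+[0,1]^d\subseteq H_\theta$. It has two properties.

- (i) If $H_\theta$ contains all integer points within distance $\rho$ of $x$, then $x\in E_\theta$.
- (ii) If $x\in E_\theta$, then $H_\theta$ contains an integer point within distance $\rho+1$ of $x$.

*The parallelepipeds.* Fix disjoint closed cubes $I_1,\dots,I_s\subset(0,1)^d$. For each $a\le s$ we shall choose:

- a point $c_a$ in the interior of $I_a$;
- a lower triangular matrix $U_a$, with ones on the diagonal and entries from $(0,1)$ below it;
- exponents $1>\alpha_{a1}>\dots>\alpha_{ad}>0$.

The coordinates of all $c_a$ and the entries below the diagonals of all $U_a$ form a vector $\xi$. It ranges over an open subset of $\mathbf R^{sd(d+1)/2}$. Put

$$A_a(x)=\mathrm{diag}(n^{-\alpha_{a1}},\dots,n^{-\alpha_{ad}})\,U_a^{-1}(x-nc_a),\qquad \Pi_a(t)=\{x\mid\|A_a(x)\|\le t\}.$$

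Let $T=n^\delta$, where $\delta>0$ is smaller than all the gaps $1-\alpha_{a1}$ and $\alpha_{ai}-\alpha_{a,i+1}$. Define

$$P=X\cap\bigcup_a\Pi_a(1),\qquad N=X\setminus\bigcup_a\Pi_a(T).$$

By (1), the union of the random strips of $A_1,\dots,A_s$ meets the assumption of Lemma 4.1 with $\varepsilon=sd/T$. It remains to choose $\xi$, the exponents and $\delta$ so that, for all large $n$, no $H_\theta$ separates $P$ from $N$.

*Measuring a hypothesis.* For a parameter $\theta$ and a real $\nu>0$, let $E_a=E_\theta\cap\nu I_a$. For $j\ge i$ put

$$m_{a,ji}=\sup\{z_j\mid z\in E_a-E_a,\ z_1=\dots=z_{i-1}=0\}.$$

Let $\hat\xi(\theta,\nu)$ list the numbers $\sup\{x_i/\nu\mid x\in E_a\}$ and the ratios $m_{a,ji}/m_{a,ii}$ for $j>i$. Its domain is the set of pairs $(\theta,\nu)$ for which all $E_a$ are nonempty and all $m_{a,ii}$ are positive. This domain has dimension at most $p+1$. By (F1) all these functions are definable, and in case (a) they are semialgebraic. They do not depend on $\xi$, the exponents or $\delta$.

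Suppose that $H_{\theta_n}$ separates $P$ from $N$ for infinitely many $n$. We claim that along the pairs $(\theta_n,n)$, for large $n$,

$$\hat\xi\to\xi\qquad\text{and}\qquad n^{\alpha_{ai}}\le m_{a,ii}\le4n^{\alpha_{ai}+\delta}. \tag{2}$$

A displacement by $\rho+1$ changes $A_a$ by $o(1)$, and $\Pi_a(2T)$ has diameter $o(n)$. Hence (i) and (ii) give

$$\Pi_a(1/2)\subseteq E_a\subseteq\Pi_a(2T)$$

for large $n$. This proves the convergence for the coordinates of $c_a$.

It also shows that $E_a-E_a$ contains every $U_a\zeta$ with $|\zeta_i|\le n^{\alpha_{ai}}$ for all $i$, and that each of its elements $z=U_a\zeta$ has $|\zeta_i|\le4Tn^{\alpha_{ai}}$ for all $i$. If $z_1=\dots=z_{i-1}=0$, then $\zeta_1=\dots=\zeta_{i-1}=0$, so

$$z_i=\zeta_i,\qquad z_j=(U_a)_{ji}\,z_i+o(n^{\alpha_{ai}})\quad\text{for }j>i.$$

Taking suprema gives the rest of (2).

*Case (b).* By (F3) we can choose $\xi$ outside the closure of the image of $\hat\xi$. Then (2) is impossible, for any admissible exponents and $\delta$.

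*Case (a).* Let $\mu$ list $\nu$ and the $sd$ numbers $m_{a,ii}$. The map $(\theta,\nu)\mapsto(\hat\xi,\mu)$ has $sd(d+3)/2+1>p+1$ coordinates. By (F3) there is an identity

$$\sum_\beta q_\beta(\hat\xi)\,\mu^\beta=0,$$

where $\beta$ runs over a nonempty finite set of multi-indices and each $q_\beta$ is a nonzero polynomial.

Choose $\xi$ so that all $q_\beta(\xi)\ne0$. Choose the exponents so that the entries of $\alpha=(1,\alpha_{11},\dots,\alpha_{sd})$ are linearly independent over $\mathbf Q$. By (2), the term with index $\beta$ has absolute value $n^{\alpha\cdot\beta+O(\delta)+o(1)}$, where the implied constant depends only on $\beta$. The numbers $\alpha\cdot\beta$ are distinct. For small enough $\delta$, one term therefore outgrows all the others, and the sum is not zero. So (2) is again impossible. □

The targets in this theorem are accepted by nets with $2s(d+2)+1$ parameters. Thus a semialgebraic learner needs at least $d/4$ times as many parameters as its target, while by Theorem 3.1 about $6d$ times as many are enough. For one strip the answer is exact.

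**Corollary 5.3.** For every $d$, the least number of parameters of a semialgebraic family that learns $\mathrm{STRIP}_n^d$ with $n^{o(1)}$ errors is $d(d+3)/2$. This number is attained by a learner that makes $O(d^4(\log d+\log n))$ errors and runs in time polynomial in $d$ and $\log n$.

**Proof.** The lower bound is Theorem 5.1(a). A strip is given by $(w\cdot x-a)(b-w\cdot x)\ge0$. This is a halfspace in the $D=d(d+3)/2$ monomials of degree one and two, whose values lie in $\{0,\dots,n^2-1\}$. Theorem 3.3 of Maass and Turán (1994) learns such halfspaces in polynomial time, with halfspace hypotheses and $O(D^2(\log D+\log n))$ errors. After scaling, the coefficient vectors of these hypotheses lie on a sphere of dimension $D$. □

In the plane, five parameters are thus required, and a pair of halfplanes has only four. This explains why the planar example of Maass and Turán cannot be trained quickly in its own architecture.

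## 6. The need for an additional layer.

For intersections of two halfspaces, the vote could be merged with the output gate. This is no longer possible when the output gate of the target has large weights.

**Theorem 6.1.** Fix $d=2b+2$ and $1\le k<2^b$. Then, as $n\to\infty$,

$$LC^{\mathrm{TWO}_k}(\mathrm{TWO}_d)=\Omega\big(n^{1/(10bk)}\big).$$

By Theorem 3.1(a), the same targets are learned with $O(d^5\log n)$ errors by nets with two hidden layers and $O(d^2)$ gates. For $k\ge d$ every target belongs to the hypothesis class. So the theorem differs from separations of expressive power, such as that of Eldan and Shamir (2016).

**Proof.** Translate $X$ so that it contains all integer points of norm at most $n/2-1$. Write its points as $(x,y)$ with $x\in\mathbf Z^2$ and $y\in\mathbf Z^{2b}$. Read the bits $[y_l\ge0]$ as the binary digits of two numbers $u,v\in\{0,\dots,2^b-1\}$.

Let $T=\lfloor n^{1/(5bk)}\rfloor$, and let $S$ be the random strip of the map $x\mapsto x/\sqrt T$. The target accepts if $x\in S$ or $u>v$. If $g_1,g_2$ are the two gates of $S$, this condition reads

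$$u-v+2^b(g_1+g_2-1)\ge1,$$

so the target lies in $\mathrm{TWO}_d$.

Let $P$ consist of the points with $\|x\|\le\sqrt T$ or $u>v$. Let $N$ consist of those with $\|x\|\ge T/2$ and $u\le v$. The assumption of Lemma 4.1 holds with $\varepsilon=4/\sqrt T$. It suffices to derive a contradiction, for large $n$, from a separating net with hidden gates

$$\Big[f_i(x)+\sum_l\beta_{il}y_l\ge0\Big],\qquad i=1,\dots,k.$$

Scale each gate so that $f_i$ is constant or has a gradient of Euclidean length 1. Call an integer point $x\in[-T,T]^2$ *regular* if $|f_i(x)|\ge1$ for all nonconstant $f_i$. A regular point is *inner* if $\|x\|\le\sqrt T$, and *outer* if $\|x\|\ge T/2$. Regular points exist for large $T$. If $m_i$ is the minimum of $|f_i|$ over them, then $m_i\le|f_i|\le4Tm_i$ at every regular point.

*Separating the variables.* Put $\Gamma=5T$. We choose $t_1,\dots,t_{2b}$ from $\{1,\Gamma^2,\dots,\Gamma^{4bk}\}$ so that, for each $i$, any two nonzero entries of the list

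$$m_i,\ |\beta_{i1}|t_1,\ \dots,\ |\beta_{i,2b}|t_{2b}$$

differ by a factor of at least $\Gamma$. This can be done greedily. At each step there are at most $2bk$ earlier entries, and each excludes at most one of the $2bk+1$ candidates. All $t_l$ are $O(n^{4/5})$, so we stay in the domain.

Restrict the net to regular $x$ and to $y_l=\pm t_l$. In every gate that is not identically zero, the term belonging to the largest entry of the list outweighs all other terms together. Each gate thus becomes $[f_i(x)\ge0]$, a function of one bit $[y_l\ge0]$, or a constant. The restricted net accepts exactly when

$$F(x)+\varphi(u)+\psi(v)\ge0$$

for some functions $\varphi,\psi$. Here $F=\sum_ia_i[f_i\ge0]$ is a sum over the nonconstant $f_i$, with real coefficients that may be zero.

Let $g$ be the largest difference between two values of $F$ at outer points. The jump of a hidden gate extends along its whole line, which is a familiar obstruction for one hidden layer (see for example Chen, Gollakota, Klivans and Meka (2022)). We need the following version for the grid.

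**Lemma 6.2.** If $T$ is large enough in terms of $k$ alone, there are an inner point $p$ and an outer point $q$ with $|F(p)-F(q)|\le kg$.

**Proof.** See Lemma A2. □

Put $z=2^b-1$. For all outer points $x,x'$ and all $0\le u<z$, separation gives

$$F(x)+\varphi(u+1)+\psi(u)\ge0>F(x')+\varphi(u)+\psi(u).$$

Hence $\varphi(u+1)-\varphi(u)>g$. For the points of Lemma 6.2, separation gives

$$F(p)+\varphi(0)+\psi(z)\ge0>F(q)+\varphi(z)+\psi(z).$$

Therefore $F(p)-F(q)>\varphi(z)-\varphi(0)>zg\ge kg$, a contradiction. □

## 7. Some open problems.

Theorem 4.2 uses the piecewise linearity of the gates. We do not know whether sigmoid nets also need $\Omega(d/\log d)$ gates to learn strips over $\{0,1\}^d$.

The exponent in Theorem 6.1 decreases with $k$. This leaves open whether one hidden layer suffices when its width may be polynomial in both $d$ and $\log n$.

Strips can be learned in polynomial time with the least possible number of parameters. Can they also be learned in polynomial time with the least possible number of threshold gates, up to a constant factor?

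## Appendix

**Lemma A1.** For each definable family there is an integer $\rho$ such that every $H_\theta$ containing a grid $G=z+\{0,\dots,\rho-1\}^d$ contains $y+[0,1]^d$ for some $y\in G$.

**Proof.** For $0\le i\le d$ let

$$H^{(i)}=\{y\mid y+([0,1]^i\times\{0\}^{d-i})\subseteq H_\theta\}.$$

By (F1) and (F2) there is an integer $q$, independent of $\theta$, such that every axis-parallel line meets each $H^{(i)}$ in at most $q$ components.

Consider a line of $G$ in direction $i+1$, and a point $y\in G\cap H^{(i)}$ on it. Unless $y$ is the last grid point of its component, the unit segment starting at $y$ lies in $H^{(i)}$, and so $y\in H^{(i+1)}$. Passing from $H^{(i)}$ to $H^{(i+1)}$ therefore loses at most $q\rho^{d-1}$ points of $G$. For $\rho=qd+1$, some point of $G$ survives in $H^{(d)}$. □

**Lemma A2.** Fix $k$, and let $T$ be sufficiently large. Let $F=\sum_ia_i[f_i\ge0]$, where the $f_i$ are at most $k$ affine functions on $\mathbf R^2$ with unit gradients. Define inner and outer points as in Section 6. If $F$ varies by at most $g$ over the outer points, then $|F(p)-F(q)|\le kg$ for some inner point $p$ and some outer point $q$.

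**Proof.** Suppose there are counterexamples for a sequence $T\to\infty$. Pass to a subsequence on which the number of functions is fixed and each quantity $\max_{[-T,T]^2}|f_i\pm f_j|$ is either bounded or tends to infinity. Call $i$ and $j$ equivalent if this quantity is bounded for one of the two signs.

Replacing $(f_i,a_i)$ by $(-f_i,-a_i)$ changes $F$ only by a constant on regular points. So we may assume that there is a constant $w\ge1$ with $|f_i-f_j|\le w$ on $[-T,T]^2$ for all equivalent $i,j$. For an equivalence class $I$, put $a(I)=\sum_{i\in I}a_i$.

A set $\{|f_i|\le w\}$ contains $O(w\ell)$ integer points of a square of side $\ell\geq 1$. For large $T$ we can therefore find an inner point $p$ and an outer point $q\in[T/2,3T/4]^2$ at which all $|f_i|$ exceed $w$. At each of these two points, equivalent functions have the same sign. Hence $F(p)-F(q)$ is a sum of terms $\pm a(I)$, one for each class that changes sign between $p$ and $q$. It suffices to show that $|a(I)|\le g$ for such a class.

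Fix $i\in I$. The line $f_i=0$ meets $[-3T/4,3T/4]^2$. It therefore contains a segment $\sigma$ of length $T/8$ in the region $3T/4\le\|x\|\le7T/8$.

If $|f_j|\le\mu$ on $\sigma$, then the component of $\nabla f_j$ along $\sigma$ is $O(\mu/T)$. Thus $\nabla f_j=\pm\nabla f_i+O(\mu/T)$, and $|f_j\mp f_i|=O(\mu)$ on $[-T,T]^2$. It follows that $\max_\sigma|f_j|\to\infty$ for every $j\notin I$. Since $f_j$ is affine, the fraction of $\sigma$ on which $|f_j|\le w+4$ tends to zero. So for large $T$ some $x\in\sigma$ has $|f_j(x)|>w+4$ for all $j\notin I$.

Round $x\pm(w+2)\nabla f_i$ to nearest integer points $x^\pm$. Every function of the class $I$ exceeds 1 at $x^+$ and is below $-1$ at $x^-$. Every other function has the same sign at both points and absolute value greater than 1. Thus $x^+$ and $x^-$ are outer points, and

$$|a(I)|=|F(x^+)-F(x^-)|\le g.\qquad\square$$
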